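\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\up}{\bar{\mathbf p}}

\title{A short convergence proof for the directional proximal point method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directional proximal point method (Direction PPM) minimizes a convex function by solving one scalar proximal problem per iteration. Its main convergence theorem, due to Hwang and Yueh, asserts a Fej\'er inequality and convergence of the entire sequence of iterates. We obtain the inequality from one sub-gradient inequality and the convergence from one monotone quantity. The original proof uses a sign condition that is assumed in the discussion before the theorem but omitted from its statement. Under that condition we prove all of the conclusions, for arbitrary proximal parameters. Without it, the same argument gives convergence for bounded parameters. Such a qualification is unavoidable: we show by counterexamples that each assertion of the theorem is false under its printed hypotheses alone.
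\end{abstract}

\section{Introduction}

Each iteration of the proximal point method (PPM) for a convex function $f:\R^n\to\R\cup\{\infty\}$ requires a minimization in $n$ variables. Direction PPM \cite{CHH,HY} confines this minimization to a ray. Given a unit direction $\up_k$ and a parameter $t_k>0$, it sets
\begin{equation}\label{update}
w_k=\arg\min_{w\ge0}\Big\{f(\bx^k+w\up_k)+\frac{w^2}{2t_k}\Big\},
\qquad \bx^{k+1}=\bx^k+w_k\up_k .
\end{equation}

The main theorem of Hwang and Yueh \cite[Theorem 9]{HY} concerns directions that are sub-gradient-related and target-related (see Section~\ref{sec:conv}). It makes three assertions. First, the Fej\'er inequality
\begin{equation}\label{fejer}
2t_k\big(f(\bx^{k+1})-f^*\big)+w_k^2\le\|\bx^k-\bx^*\|^2-\|\bx^{k+1}-\bx^*\|^2
\end{equation}
holds when $\bx^*$ is a minimizer and a limit point of the iterates. Second, the entire sequence converges to a minimizer. Third, this convergence holds for negative gradient directions when $f$ is differentiable. The proof projects the direction of $\bx^*$ onto a plane, expands a sub-gradient in an oblique basis of that plane, and follows the coefficients through a chain of substitutions. It then compares two limit points.

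We give a proof that needs none of these steps. Inequality \eqref{fejer} comes from splitting off the component of the sub-gradient orthogonal to the search direction. Convergence comes from the monotonicity of
\[
\|\bx^k-\bx^*\|^2+2Tf(\bx^k)
\]
for a suitable constant $T$. The whole argument is Lemma~\ref{lem:step} and the proof of Theorem~\ref{thm:main}.

The statement needs one correction. The proof in \cite{HY} relies on condition (26) of that paper, which is assumed in the text before the theorem but does not follow from the definition of target-relatedness. If that condition is counted as a hypothesis, Theorem~\ref{thm:main} contains the whole theorem. If it is not, all three assertions are false, as we show. Theorem~\ref{thm:main} then still gives the second and third assertions when $\{t_k\}$ is bounded, which includes the constant parameter used in the experiments of \cite{HY}.

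Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:step} treats a single update, and Section~\ref{sec:conv} proves the theorem. Section~\ref{sec:ex} gives the counterexamples, which the proof does not use. Section~\ref{sec:end} concludes.

\medskip
\noindent\textbf{Notation:}\\
$\bullet$ Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, and $\up=\bp/\|\bp\|$.\\
$\bullet$ We write $f\in\Gamma$ if $f$ is proper, closed and convex, $f(\bx^0)<\infty$, and $\{f\le f(\bx^0)\}$ is bounded.\\
$\bullet$ $f^*=\min f$. By convexity, the critical points of $f$ are its minimizers.

\section{Related works}\label{sec:related}

\subsection{Differentiable convex functions}

With negative gradient directions, \eqref{update} is the regularized steepest descent method of Iusem and Svaiter \cite{IS}. They proved convergence of the entire sequence for parameters bounded above and away from zero, so that result is theirs. Their method, also used in \cite{BGIS}, is to bound the growth of the squared distance to a minimizer by the squared step, show that the squared steps are summable, and apply a theorem on quasi-Fej\'er sequences. Our treatment of bounded parameters borrows this idea. We apply it to all target-related directions and to non-differentiable functions, and we add the two underlying estimates so that no quasi-Fej\'er theorem is needed.

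The limit $t_k=\infty$ is exact line search. Bolte and Pauwels \cite{BP} showed that steepest descent with exact line search can fail to converge on a smooth convex function. Proposition~\ref{prop:counter} is an analogue for finite parameters in the range allowed by \cite{HY}.

Chung, Ho and Hwang \cite{CHH} introduced Direction PPM for smooth functions. Their Corollary 11 proves Fej\'er monotonicity under local convexity, and it lists the sign condition among its hypotheses.

\subsection{Non-differentiable convex functions}

For PPM itself, \eqref{fejer} and the resulting rate are classical \cite{Guler}. Our proof of \eqref{fejer} is the classical computation with one extra term. It is also standard that a Fej\'er monotone sequence converges once it has a limit point in the target set \cite[Chapter 5]{BC}.

\section{Properties of one update}\label{sec:step}

In this section we drop the index $k$ and write the update as $\bu=\bx+w\up$, where $f(\bx)<\infty$.

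\begin{lem}\label{lem:step}
For every $\bz\in\R^n$,
\begin{gather}
w^2\le 2t\big(f(\bx)-f(\bu)\big),\label{descent}\\
\|\bx-\bz\|^2-\|\bu-\bz\|^2
=2w\,\up^\top(\bz-\bx)-w^2
=2w\,\up^\top(\bz-\bu)+w^2.\label{square}
\end{gather}
\end{lem}
\begin{proof}
For \eqref{descent}, compare the minimizer in \eqref{update} with the step-size $0$. For \eqref{square}, expand the square.
\end{proof}

Thus, for $f\in\Gamma$, the values $f(\bx^k)$ decrease to a finite limit and the iterates are bounded.

Some hypotheses of \cite{HY} refer to a sub-gradient $\bs\in\partial f(\bu)$ that expresses the optimality of $w$:
\begin{equation}\label{opt}
w=-t\,\bs^\top\up .
\end{equation}
Such an $\bs$ exists when $w>0$ and $f$ is real-valued. Indeed, $-w/t$ then belongs to the sub-differential of $\tau\mapsto f(\bx+\tau\up)$ at $w$, which is $\{\bs^\top\up:\bs\in\partial f(\bu)\}$ by the chain rule \cite[Theorem 23.9]{R}. For extended-valued $f$, the existence of $\bs$ is part of any hypothesis that mentions it. The same is true in \cite{HY}, where the updates are written in the form \eqref{opt}. We write $\bs_k$ for this sub-gradient at $\bx^{k+1}$.

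\section{Convergence analysis}\label{sec:conv}

\subsection{Sub-gradient-related directions}

The only role of the first assumption is to supply a limit point that is a minimizer.

\begin{defn}[{\cite[Definition 6]{HY}}]
The directions are sub-gradient-related if $\limsup_{k\in K}\bs_k^\top\up_k<0$ whenever a subsequence $\{\bx^k\}_{k\in K}$ converges to a point that is not a minimizer.
\end{defn}

\begin{prop}[{\cite[Proposition 7(ii)]{HY}}]\label{prop:limit}
If $f\in\Gamma$, the directions are sub-gradient-related and $\liminf_k t_k>0$, then the iterates have a limit point, and every limit point is a minimizer.
\end{prop}
\begin{proof}
The iterates are bounded. By \eqref{opt} and \eqref{descent},
$(\bs_k^\top\up_k)^2\le 2\big(f(\bx^k)-f(\bx^{k+1})\big)/t_k\to0$.
\end{proof}

\subsection{Target-related directions}

Let $\bx^*$ be a minimizer that is a limit point of the iterates. One such point is enough.

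\begin{defn}\label{def:target}
The direction $\up_k$ is target-related if $\up_k^\top(\bx^*-\bx^k)>0$ \cite[Definition 8]{HY}. Update $k$ satisfies the sign condition if
\begin{equation}\label{sign}
\be_k^\top(\bx^*-\bx^k)\ge0,
\qquad\text{where }\ \be_k=\bs_k-(\bs_k^\top\up_k)\up_k .
\end{equation}
\end{defn}

\begin{thm}\label{thm:main}
Let $f\in\Gamma$ and let $\{\bx^k\}$ be generated by \eqref{update}. In (i) and (ii), let $\bx^*$ be a minimizer that is a limit point of $\{\bx^k\}$, as supplied for instance by Proposition~\ref{prop:limit}.
\begin{enumerate}
\item[(i)] If update $k$ satisfies the sign condition, then \eqref{fejer} holds. In particular, $\|\bx^{k+1}-\bx^*\|\le\|\bx^k-\bx^*\|$.
\item[(ii)] The entire sequence converges to $\bx^*$ in each of the following cases:\\
(a) every update satisfies the sign condition;\\
(b) every direction is target-related and $\{t_k\}$ is bounded.
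\item[(iii)] Let $f$ be differentiable, $\bp_k=-\nabla f(\bx^k)\ne\mathbf 0$ and $\liminf_k t_k>0$. Then every limit point is a minimizer and every direction is target-related. Hence the entire sequence converges to a minimizer if (a) holds or $\{t_k\}$ is bounded.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Drop the index $k$. By \eqref{opt}, $w\up=t(\be-\bs)$. Since $\be$ is orthogonal to $\bu-\bx$,
\[
w\,\up^\top(\bx^*-\bu)
=t\,\be^\top(\bx^*-\bx)+t\,\bs^\top(\bu-\bx^*)
\ge t\big(f(\bu)-f^*\big),
\]
by \eqref{sign} and the sub-gradient inequality. Insert this in the last expression of \eqref{square}.

(ii) Put $T=0$ in case (a) and $T=\sup_k t_k$ in case (b). Then
\[
E_k=\|\bx^k-\bx^*\|^2+2Tf(\bx^k)
\]
is non-increasing. In case (a) this follows from (i). In case (b), \eqref{square} and \eqref{descent} give
\[
\|\bx^{k+1}-\bx^*\|^2-\|\bx^k-\bx^*\|^2\le w_k^2\le 2T\big(f(\bx^k)-f(\bx^{k+1})\big).
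\]
Both $E_k$ and $f(\bx^k)$ are non-increasing and bounded below, so $\|\bx^k-\bx^*\|$ converges. Its limit is $0$ because $\bx^*$ is a limit point.

(iii) Let $\underline t=\inf_k t_k>0$, and let $\by$ be a limit point with $\bp=-\nabla f(\by)\ne\mathbf 0$. For $\tau>0$, \eqref{update} gives
\[
f(\by)\le f(\bx^{k+1})\le f(\bx^k+\tau\up_k)+\tau^2/(2\underline t).
\]
The gradient of a differentiable convex function is continuous \cite[Corollary 25.5.1]{R}. Passing to the limit along a subsequence therefore gives $f(\by)\le f(\by+\tau\up)+\tau^2/(2\underline t)$ for small $\tau$. This is impossible, as the right side is $f(\by)-\tau\|\bp\|+o(\tau)$. So every limit point $\bx^*$ is a minimizer. Finally, convexity gives $\bp_k^\top(\bx^*-\bx^k)\ge f(\bx^k)-f^*>0$.
\end{proof}

If a gradient in (iii) vanishes, the method has reached a minimizer and stops.

\paragraph{Comparison with the original statement.}
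We check that \eqref{sign} asks no more than \cite{HY} does. If $\bs$ is parallel to $\up$, then $\be=\mathbf 0$ and \eqref{sign} holds. Otherwise, \cite{HY} writes $\bs=\alpha\up+\beta\bv$, where $\bv$ is the projection of $(\bx^*-\bx)/\|\bx^*-\bx\|$ onto the span of $\up$ and $\bs$. Condition (26) there states that $\up^\top\bv>0$ and $\bs^\top\up\ge\alpha$. The first inequality is target-relatedness. Given the first, the second means $\beta\ge0$, which is what the proof in \cite[Appendix A]{HY} uses. With $\bv_\perp=\bv-(\bv^\top\up)\up$, we have
\[
\be=\beta\bv_\perp,\qquad
\be^\top(\bx^*-\bx)=\beta\,\|\bv_\perp\|^2\,\|\bx^*-\bx\|,
\]
so $\beta\ge0$ implies \eqref{sign}.

In \cite{HY}, the letter $t$ denotes both $\liminf_k t_k$ and the parameter of the current update. The inequality derived there is the one with the current parameter, namely \eqref{fejer}. It remains true when $t_k$ is replaced by any smaller number. It cannot hold in general with a larger one: as $t_0\to0$, its right side for $k=0$ tends to $0$, while $\liminf_k t_k$ is unchanged.

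\subsection{Rate of convergence}

\begin{cor}
In case (a), $f(\bx^k)-f^*\le\|\bx^0-\bx^*\|^2\big/\big(2\sum_{i<k}t_i\big)$ for $k\ge1$.
\end{cor}
\begin{proof}
Sum \eqref{fejer} over the first $k$ updates and use the monotonicity of $f(\bx^i)$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

\subsection{Setting}

The printed hypotheses of \cite[Theorem 9]{HY} are as follows. The function is in $\Gamma$, and some limit point is a minimizer. The directions are descent directions ($\bs_k^\top\up_k<0$) and are sub-gradient-related and target-related. Finally, $\liminf_k t_k>0$ and
\begin{equation}\label{range}
\frac{w_k}{-\bs_k^\top\up_k}\le t_k\le\frac{L_{\bx^k}}{|f'(\bx^k,\up_k)|},
\end{equation}
where $L_{\bx}$ is the diameter of $\{f\le f(\bx)\}$ and $f'$ is the directional derivative. The upper bound allows $\{t_k\}$ to be unbounded.

Each example below satisfies all of these hypotheses. We identify updates by the following test. If $f$ is differentiable at $\bu\ne\bx$, $t>0$ and
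\begin{equation}\label{test}
\|\bu-\bx\|^2=t\,\nabla f(\bu)^\top(\bx-\bu),
\end{equation}
then $\bu$ is the update of $\bx$ in the direction $\bu-\bx$ with parameter $t$, because the convex objective in \eqref{update} has zero derivative there. This direction is a descent direction, and the lower bound in \eqref{range} holds with equality. In each example all limit points are minimizers, so sub-gradient-relatedness holds vacuously.

\subsection{Failure of the Fej\'er inequality}

Let $f(a,b)=(a^2+4b^2)/2$ and $t_k=1$. Then \eqref{range} holds, since $\|\nabla f(a,b)\|\le2\sqrt{a^2+4b^2}=L_{(a,b)}$. Use negative gradient directions for $k\ge1$. By Theorem~\ref{thm:main}(iii), they are target-related and $\bx^k\to\bx^*=\mathbf 0$.

The pair $\bx^0=(28,7)$, $\bx^1=(20,-1)$ satisfies \eqref{test}, and its direction is also that of the negative gradient. For $k=0$, inequality \eqref{fejer} would read $404+128\le833-401$, which is false.

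The pair $\bx^0=(8,9)$, $\bx^1=(12,5)$ also satisfies \eqref{test}. Its direction is target-related, since $(\bx^1-\bx^0)^\top(-\bx^0)=4$. Here the squared distance to $\bx^*$ increases from $145$ to $169$.

\subsection{Failure of convergence for unbounded parameters}

Let $f(a,b)=\max(|a|-3,0)+|b|$, and consider the polygonal path through the points
\[
\by_j=\big((-1)^j(1+2^{-j}),\,2^{-j}\big),\qquad j\ge0 .
\]
On this path $\nabla f=(0,1)$. Segment $j$ has length between $2$ and $4$, and $f$ decreases along it at a constant rate $\sigma_j\in(0,2^{-j-2}]$. By \eqref{test}, a step of length $w$ along the segment is an update with $t=w/\sigma_j$. Condition \eqref{range} holds because $w\le4$ and $L_{\bx}\ge6$.

Traverse segment $j$ in two steps, the first of length $\sigma_j$. The first step has $t=1$ and the second has $t>1$, so $\liminf_k t_k=1$. The iterates have the two limit points $(\pm1,0)$, both minimizers. Every iterate $(a,b)$ has $|a|>1$ and $b>0$. The components of its search direction have the signs of $(-a,-b)$, and so do those of $(\pm1,0)-(a,b)$. Thus the directions are target-related for both limit points, yet the sequence does not converge.

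The same failure occurs with negative gradient directions.

\begin{prop}\label{prop:counter}
There are a differentiable $f\in\Gamma$ on $\R^{37}$, a starting point, and parameters satisfying \eqref{range} and $\liminf_k t_k=1$, such that Direction PPM with $\bp_k=-\nabla f(\bx^k)$ does not converge.
\end{prop}
\begin{proof}
The construction is in Appendix~\ref{app}.
\end{proof}

By Theorem~\ref{thm:main}(iii), this example also satisfies the remaining printed hypotheses.

\section{Conclusions}\label{sec:end}

The convergence of Direction PPM follows from an expanded square and the monotonicity of a single quantity. The sign condition gives the Fej\'er inequality and convergence for arbitrary parameters. Target-relatedness gives convergence for bounded parameters, but it does not give Fej\'er monotonicity. Without either the sign condition or a bound on the parameters, even negative gradient directions can fail to converge.

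\appendix

\section{Proof of Proposition~\ref{prop:counter}}\label{app}

We construct a bounded path that does not converge, and then a convex function whose negative gradients follow it.

\paragraph{The path.}
For a small $\rho\in(0,1]$, there are unit vectors $\bb_1,\bb_2,\ldots\in\R^7$ with non-negative entries such that $\|\bb_i-\bb_k\|\ge\rho\,i^{-1/6}$ whenever $i>k$. They can be chosen one at a time. At stage $i$, the $i-1$ excluded caps of the six-dimensional sphere have total area $O(\rho^6)$, uniformly in $i$, so they do not cover its non-negative part.

Put $\kappa=\rho^2/40$, $r_k=k^{-1/3}$ and $\varepsilon_k=\kappa r_k$. Let $\bv_k\in(\R^7)^5$ equal $r_k\bb_k$ in block $k\bmod5$ and zero in the other blocks. Then
\begin{equation}\label{sep}
0\le\bv_k^\top\bv_i\le r_k^2-10\kappa/k\qquad(i>k).
\end{equation}
For $i\le8k$, this follows from $\bb_k^\top\bb_i\le1-\rho^2r_i/2\le1-10\kappa r_k$. For $i>8k$, it follows from $\bv_k^\top\bv_i\le r_k^2/2\le r_k^2-10\kappa/k$.

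For $k\ge2$, define
\[
\ba_k=\varepsilon_{k-1}\bv_{k-1}+\bv_k+\bv_{k+1},\qquad
\by_k=(\ba_k,\ \kappa\sin\log k)\in\R^{36}.
\]
Each block of $\ba_k$ has non-negative entries and norm at most $r_k$, and $\|\by_k\|\le2$. The last coordinate of $\by_k$ has no limit. The increments are
\[
\bd_k=\by_{k+1}-\by_k
=\big(\bv_{k+2}-(1-\varepsilon_k)\bv_k-\varepsilon_{k-1}\bv_{k-1},\ \eta_k\big),
\qquad|\eta_k|\le\kappa/k .
\]
Any five consecutive vectors $\bv_i$ are mutually orthogonal, so
\begin{equation}\label{dd}
\frac{r_k}2\le\|\bd_k\|\le2r_k,\qquad
\bd_k^\top\bd_{k+1}=\varepsilon_k(1-\varepsilon_k)r_k^2+\eta_k\eta_{k+1}\ge\frac{\kappa}{2k}.
\end{equation}
Using $\bv_{k+2}^\top\ba_k=0$, $\bv_k^\top\ba_k=r_k^2$ and $2\kappa^2\le\kappa$, and discarding non-negative terms, we obtain
\[
\bd_k^\top(\by_j-\by_k)\ge(1-\varepsilon_k)\big(r_k^2-\bv_k^\top\ba_j\big)-\kappa r_{k-1}^2r_j-\kappa/k .
\]

Suppose that $j>k$. At most one term of $\ba_j$ lies in the block of $\bv_k$. Hence $\bv_k^\top\ba_j\le r_k^2-10\kappa/k$, by \eqref{sep} if $j>k+1$ and by $\varepsilon_k\le1/2$ if $j=k+1$. Also $r_{k-1}^2r_j\le2/k$.

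Suppose that $j<k$. Then $\bv_k^\top\ba_j-r_k^2\le r_k(r_j-r_k)\le(k-j)/(3j)$, and $r_{k-1}^2r_j\le1/j$. The two cases give
\begin{equation}\label{path}
\bd_k^\top(\by_j-\by_k)\ge
\begin{cases}
\kappa/k & \text{if } j>k,\\
-(k-j)/(2j) & \text{if } j<k.
\end{cases}
\end{equation}

\paragraph{The function.}
Put $q=\kappa/16$, so that $hq^h\le q$ for all integers $h\ge1$. For $k\ge2$, set
\[
m_k=\kappa q^k/k,\qquad
\ell_k(\bx)=m_k-q^k\bd_k^\top(\bx-\by_k),\qquad
\by_k'=\by_k+q^k\bd_k .
\]
By \eqref{path}, $\ell_i(\by_k)\le0$ for $i<k$, and $\ell_i(\by_k)\le q^i(i-k)/k\le q^{k+1}/k\le m_k/2$ for $i>k$. The same bounds at $k+1$ show that $\ell_i(\by_{k+1})\le m_{k+1}\le m_k/2$ for all $i$. The point $\by_k'$ lies between $\by_k$ and $\by_{k+1}$, and $\ell_k(\by_k')\ge m_k-4q^{2k}\ge3m_k/4$. Therefore
\begin{equation}\label{gap}
\ell_k(\bx)\ge\tfrac34m_k,\qquad
\ell_i(\bx)\le\tfrac12m_k\ \ (i\ne k),
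\qquad\text{for }\bx\in\{\by_k,\by_k'\}.
\end{equation}

We smooth the supremum of the $\ell_i$ in the manner of Nesterov \cite{N}. Let $\Lambda$ be the set of non-negative sequences $(\lambda_i)_{i\ge2}$ with sum at most $1$. It is compact in the product topology. Define
\[
F(\bx)=\max_{\lambda\in\Lambda}\ \sum_{i\ge2}\big(\lambda_i\ell_i(\bx)-\tfrac18m_i\lambda_i^2\big).
\]
This function is convex and non-negative. The sum is jointly continuous in $(\lambda,\bx)$, owing to the factors $q^i$, and it is strictly concave in $\lambda$. So its maximizer $\lambda(\bx)$ is unique and continuous in $\bx$. Consequently $\bg(\bx)=-\sum_i\lambda_i(\bx)q^i\bd_i$ is a continuous selection of $\partial F$. The inequalities
\[
\bg(\bx)^\top(\bz-\bx)\le F(\bz)-F(\bx)\le\bg(\bz)^\top(\bz-\bx)
\]
then show that $F$ is differentiable, with $\nabla F=\bg$.

Let $\bx\in\{\by_k,\by_k'\}$, and consider the vertex of $\Lambda$ with $\lambda_k=1$. By \eqref{gap}, the $k$-th partial derivative of the sum at this vertex is at least $m_k/2$, and all the others are at most $m_k/2$. By concavity, this vertex is the maximizer. Thus
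\[
\nabla F(\by_k)=\nabla F(\by_k')=-q^k\bd_k .
\]

Finally, put $D=16/(q\kappa)$ and define, on $\R^{36}\times\R$,
\[
f(\bx,\xi)=F(\bx)+\max\big(\|(\bx,\xi)\|-D-2,\ 0\big)^2 .
\]
This function is convex, differentiable and coercive. Identify $\bx$ with $(\bx,0)$. If $\|\bx\|\le2$, then $\nabla f(\bx)=\nabla F(\bx)$. Moreover $L_{\bx}\ge D$, since $f(\bx,\xi)=F(\bx)$ for $|\xi|\le D$.

\paragraph{The iterates.}
Consider the sequence $\by_2,\by_2',\by_3,\by_3',\ldots$. Every step follows the negative gradient. The step from $\by_k$ to $\by_k'$ satisfies \eqref{test} with $t=1$, and $t\|\nabla f(\by_k)\|\le2\le D$. The step from $\by_k'$ to $\by_{k+1}$ satisfies \eqref{test} with
\[
t=\frac{(1-q^k)\|\bd_k\|^2}{q^{k+1}\,\bd_k^\top\bd_{k+1}} .
\]
By \eqref{dd} and the Cauchy--Schwarz inequality,
\[
t\ge\frac{1}{8q^{k+1}}\ge1,\qquad
t\,\|\nabla f(\by_k')\|\le\frac{\|\bd_k\|^3}{q\,\bd_k^\top\bd_{k+1}}\le\frac{8/k}{q\kappa/(2k)}=D .
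\]
Hence the sequence is generated by Direction PPM with parameters that satisfy \eqref{range} and have lower limit $1$. It does not converge, because $\{\by_k\}$ does not. \qed

\end{document}
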